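# Between pick-one and pick-all: what does precision cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two standard multilabel reductions target different measures: training on one random relevant label optimises *recall@k*, while training on all of them optimises *precision@k*. We study the ground in between, where each example reveals $m$ independent uniform picks from its at most $S$ relevant labels. Our main results determine the cost of precision in both picks and examples, with sharp constants. With unlimited data, the largest fraction of the optimal precision@$k$ that any method can guarantee is $\tanh^2\sqrt{2m^3/(9S)}+o(1)$, and a convex reduction attains it. With finite data, guaranteeing a fraction $a$ takes

$$\exp\Big((2+o(1))\cdot\operatorname{artanh}^2(\sqrt a)\cdot S/m^2\Big)$$

examples. This holds for large label spaces whenever the exponent is small compared with $m$ and large compared with the logarithm of the number of labels, and $a$ may tend to one. In particular, there is a wide range of $m$ in which near-optimal precision is identifiable but cannot be learned from polynomially many examples.

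## 1 Introduction

Multilabel problems with many labels are often solved by reduction to a simpler task. The *pick-one-label* reduction keeps one random relevant label from each example [Joulin et al., 2017], while the *pick-all-labels* reduction keeps every one [Reddi et al., 2019]. The choice matters. Wydmuch et al. [2018] showed that the former is inconsistent for precision@$k$. Menon et al. [2019] then showed that it is consistent for recall@$k$, while the latter is consistent for precision@$k$. They also noted that the full label vector is often unavailable, as when a log records one click per query.

Suppose we instead record $m$ picks, for example by asking $m$ annotators to name one relevant label each. One pick gives recall, and infinitely many give precision. This suggests two questions: how much precision can *any* loss extract from $m$ picks? And how many examples does it take to do so?

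In this paper, we answer both in the worst case over distributions with at most $S$ relevant labels per example.

| Number of picks | Best guaranteed fraction of optimal Prec@$k$ | Examples needed for a fixed fraction $a$ |
|---|---|---|
| $m\ll S^{1/3}$ | $o(1)$ | Unattainable |
| $m\asymp S^{1/3}$ | $\tanh^2\sqrt{2m^3/(9S)}+o(1)$ | Superpolynomial, if attainable |
| $S^{1/3}\ll m\ll\sqrt{S/\log S}$ | $1-\exp\big(-(1+o(1))\sqrt{8m^3/(9S)}\big)$ | $\exp\big((2+o(1))\operatorname{artanh}^2(\sqrt a)S/m^2\big)$ |
| $m=\Omega(\sqrt{S/\log S})$ | $1-o(1)$, and exactly $1$ iff $m\ge S$ | Polynomial |

Table 1: Summary of results, when the total number of labels $L$ satisfies $S\ll L\le S^{O(1)}$.

Two recent works consider related feedback. Cohen et al. [2024] observe one uniform relevant label, and show that additive guarantees for precision and recall are impossible in the agnostic setting. Luo et al. [2026] study average precision from subsets sampled without replacement, with the number of relevant labels bounded by a constant.

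Our analysis leads to polynomials that are bounded at the reciprocals of integers. The cube-root *scale* for such polynomials is known from quantum query complexity [Zhandry, 2012, Aaronson et al., 2020]. Here we find the sharp asymptotics of the extremal problem, and then solve it under the coefficient constraint that finite data imposes. The pairing of polynomial estimators with moment-matching lower bounds follows work on support size estimation [Wu and Yang, 2019, Polyanskiy and Wu, 2019].

In summary, our contributions are as follows (see Table 1):

(1) we give a convex reduction whose worst-case guarantee is exactly optimal, for every $m$, $S$ and $k$ (Proposition 3);

(2) we determine this guarantee asymptotically, including the exponential rate at which it approaches one (Theorem 4);

(3) we determine the exponent of the sample complexity, and hence the number of picks at which it becomes polynomial (Theorem 5, Corollary 6).

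## 2 Background and notation

### 2.1 Multilabel classification

Let $\mathbb P$ be a distribution over instances $x\in\mathcal X$ and label vectors $y\in\{0,1\}^L$. Write $|y|=\sum_i y_i$, and call $\mathbb P$ *$S$-sparse* if $1\le|y|\le S$ almost surely. A scorer $f\colon\mathcal X\to\mathbb R^L$ has precision

$$\mathrm{Prec@}k(f)\doteq\mathbb E_x\Big[\frac1k\sum_{i\in\mathrm{Top}_k(f(x))}\mathbb P(y_i=1\mid x)\Big],$$

with ties broken by a fixed rule. We denote its maximum by $\mathrm{Prec}^*$. Since the marginals sum to at least one, $\mathrm{Prec}^*\ge1/L$.

### 2.2 Learning from picks

In place of $y$, we observe *picks* $z=(z_1,\dots,z_m)$, drawn independently and uniformly from the relevant labels of $y$. Let $D$ be the number of distinct picks. Counting sequences gives

$$\mathbb P(D=d\mid y)=\varphi_d(1/|y|),\qquad\varphi_d(t)\doteq\mathrm{St}(m,d)\,t^{m-d}\prod_{j=1}^{d-1}(1-jt),$$

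where $\mathrm{St}(m,d)$ is a Stirling number of the second kind.

A possibly randomised method *guarantees a fraction $a$* if its output satisfies $\mathbb E[\mathrm{Prec@}k(f)]\ge a\cdot\mathrm{Prec}^*$ for every $S$-sparse $\mathbb P$. We study two quantities.

- $\alpha(m,S)$ is the largest fraction that can be guaranteed, for all $L\ge k$, given the exact law of $(x,z)$.
- $n^*(a)$ is the least number of independent examples from which a fraction $a$ can be guaranteed, for given $m,S,L$, when $\mathcal X$ is a single point.

Taking a single instance separates the cost of partial supervision from that of generalising across instances. Lower bounds on $n^*$ apply to every $\mathcal X$. Throughout, $k$ is fixed, limits are taken as $S\to\infty$, and other parameters may depend on $S$.

## 3 An optimal pick-$m$-labels reduction

Repeated picks are evidence that few labels are relevant. It is thus natural to weight an example by its number of distinct picks. Given $w\colon[m]\to\mathbb R$, define the *pick-$m$-labels* loss

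$$\ell_w(z,f)\doteq\sum_{i\in[L]}(f_i-\hat y_i)^2,\qquad\hat y_i\doteq\frac{w(D)}{D}\cdot[\![\,i\in\{z_1,\dots,z_m\}\,]\!].$$

This loss is convex and nonnegative whatever the signs of the weights. We first identify what it optimises.

**Lemma 1.** *Let $h_w(t)\doteq t\sum_d w(d)\varphi_d(t)$. The Bayes-optimal scorer for $\ell_w$ is*

$$f_i^*(x)=\mathbb E\big[y_i\cdot h_w(1/|y|)\mid x\big].$$

*Further, $w\mapsto h_w$ is a bijection onto the real polynomials of degree at most $m$ that vanish at $0$.*

The choice $h_w(t)=t$ gives the recall-optimal scorer of Menon et al. [2019]. Precision instead calls for $h_w(1/s)\approx1$ at every possible size $s$. Write $\mathrm{reg}(f;\ell_w)$ for the excess risk of $f$ under $\ell_w$.

**Lemma 2.** *Suppose $|1-h_w(1/s)|\le\varepsilon<1$ for all $s\in[S]$. For any $S$-sparse $\mathbb P$ and scorer $f$,*

$$\mathrm{Prec@}k(f)\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\mathrm{Prec}^*-\sqrt{\frac2k\cdot\mathrm{reg}(f;\ell_w)}.$$

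Setting $Q=1-h_w$, the best weights solve the linear program

$$\varepsilon(m,S)\doteq\min\Big\{\max_{s\in[S]}|Q(1/s)|\;:\;\deg Q\le m,\ Q(0)=1\Big\}.\tag{1}$$

We now show that no other use of the picks does better.

**Proposition 3.** *For all $m$, $S$ and $k$,*

$$\alpha(m,S)=\frac{1-\varepsilon(m,S)}{1+\varepsilon(m,S)}.$$

*In particular, consistency for precision@$k$ over all $S$-sparse distributions, for all $L$, is possible if and only if $m\ge S$.*

The last condition is also the classical one for unbiased estimation of the size of a set from uniform draws [Harris, 1968].

## 4 How many picks does precision need?

Exact consistency is expensive, but approximate consistency is far cheaper.

**Theorem 4.** *Suppose $m=\Omega(S^{1/3})$ and $m=o(S)$. Then*

$$\alpha(m,S)=\tanh^2\Big((1+o(1))\sqrt{\frac{2m^3}{9S}}\Big).$$

*Consequently, $\sup_{m\ge1}\big|\alpha(m,S)-\tanh^2\sqrt{2m^3/(9S)}\big|\to0$.*

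In words, a fixed fraction $a$ becomes attainable at $(1+o(1))\big(\frac92S\operatorname{artanh}^2\sqrt a\big)^{1/3}$ picks. At this scale, an example with $S$ relevant labels contains a repeat with probability only $O(S^{-1/3})$.

To see where the constant comes from, put $t=\zeta^2$. On the points $\pm s^{-1/2}$, polynomials of degree $2m$ in $\zeta$ turn out to behave like functions of bandwidth $\tau=(2m)^{3/2}/3$. The classical band-limited analogue of the Chebyshev polynomial is $\cos\big(\tau\sqrt{\zeta^2-1/S}\big)$. It is bounded by one at the points with $s\le S$, and equals $\cosh(\tau/\sqrt S)$ at the origin.

## 5 How many examples does precision need?

### 5.1 Pick-$m$-labels: sample complexity

The guarantee above relies on repeats that are rarely observed. We now quantify the price of this.

**Theorem 5.** *Let $a\in(0,1)$ be bounded away from $0$, let $m\le S$, and suppose $L(1-a)^2/S\to\infty$. Define*

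$$B\doteq2\operatorname{artanh}^2(\sqrt a)\cdot\frac S{m^2},$$

*and suppose $B=o(m)$. Then:*

*(a) $\log n^*(a)\le(1+o(1))B+O(\log L)$, and this is achieved by empirical risk minimisation with a loss $\ell_w$;*

*(b) if also $\log L=o(B)$, then $\log n^*(a)=(1+o(1))B$.*

The lower bound in (b) applies to all learners, regardless of their loss or running time. Thus, within this regime, halving the number of picks raises the number of examples needed to the power $4+o(1)$.

**Corollary 6.** *Fix $a\in(0,1)$, and suppose $L/S\to\infty$ and $L\le S^{O(1)}$. Then $n^*(a)\le S^{O(1)}$ if and only if $m=\Omega(\sqrt{S/\log S})$.*

### 5.2 Implications and further considerations

**Repeats versus distinct labels.** One might prefer to collect $\min(m,|y|)$ *distinct* uniform labels. For $m\le S$, the best guarantee is then only $m/S$, as we prove after Proposition 3 in the appendix. A constant fraction of the optimal precision therefore needs $\Theta(S)$ distinct labels, against $\Theta(S^{1/3})$ independent picks.

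**Negative weights.** Suppose $m^2\le S$. Since $\prod_{j<m}(1-j/m^2)\ge\frac12$, we have $\varphi_d(1/S)\le2\varphi_d(1/m^2)$ for all $d$. Any $w\ge0$ thus has $h_w(1/S)\le(2m^2/S)\,h_w(1/m^2)$. To obtain a fraction above $2m^2/S$ from Lemma 2, some labels that are known to be relevant must receive negative targets.

## 6 A worked example

With one pick, $h_w$ is linear, and $\alpha(1,S)=1/S$.

With two picks and $S\ge3$, take $w(1)=1/S$ and $w(2)=1+1/S$, so that $h_w(t)=t(1+1/S-t)$. Over the points $1/s$, this has minimum $1/S$ at $s\in\{1,S\}$, and maximum $(S+2)/(4S)$ at $s=2$. After rescaling $w$, the error $1-h_w$ equioscillates at three points, and so solves (1). Hence

$$\alpha(2,S)=\frac4{S+2}.$$

For large $S$, a second pick nearly quadruples the guarantee. The optimal rule downweights an example by a factor of $S+1$ when its two picks agree.

At the other extreme, Theorem 4 shows that fractions $0.5$, $0.9$ and $0.99$ need about $1.52\,S^{1/3}$, $2.46\,S^{1/3}$ and $3.43\,S^{1/3}$ picks respectively.

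## 7 Conclusion and future work

We have determined how much precision@$k$ can be recovered from $m$ picks per example, and the exponent of the number of examples this takes. One family of convex reductions is optimal in both senses. Our results leave open the sharp exponent at the edge of identifiability, where $B\asymp m$. Label spaces with $L=O(S)$, and annotators who pick non-uniformly, are also natural directions.

---

# Supplementary material

## A Proof of results in body

Below, $c$ is always bounded away from zero, and $\delta\in(0,1)$ is fixed. Implied constants may depend on that lower bound, on $\delta$ and on $k$. We use the identities

$$\frac{1-\operatorname{sech}c}{1+\operatorname{sech}c}=\tanh^2\frac c2=1-\operatorname{sech}^2\frac c2.\tag{2}$$

Since $(\log\cosh)'=\tanh$, we also have $e^{o(c)}\cosh c=\cosh((1+o(1))c)$.

### A.1 The reduction and its optimality

*Proof of Lemma 1.* Given $y$ and $D$, the picked labels form a uniform $D$-subset of the relevant ones. Thus

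$$\mathbb E[\hat y_i\mid y]=y_i\cdot\mathbb E[w(D)\mid y]/|y|=y_i\,h_w(1/|y|).$$

The square loss is minimised by the conditional mean. The $m$ polynomials $t\varphi_d(t)$ have degree $m$ and vanish at $0$ to distinct orders, so they form a basis of the stated space. $\square$

*Proof of Lemma 2.* Fix $x$, and write $p_i=\mathbb P(y_i=1\mid x)$. By Lemma 1, $(1-\varepsilon)p_i\le f_i^*\le(1+\varepsilon)p_i$. Let $T=\mathrm{Top}_k(f)$ and $T^*=\mathrm{Top}_k(p)$. Since $\sum_Tf_i\ge\sum_{T^*}f_i$ and $|T\triangle T^*|\le2k$,

$$(1+\varepsilon)\sum_Tp_i\ge\sum_Tf_i^*\ge\sum_{T^*}f_i^*-\sqrt{2k}\,\|f-f^*\|_2\ge(1-\varepsilon)\sum_{T^*}p_i-\sqrt{2k}\,\|f-f^*\|_2.$$

Divide by $k(1+\varepsilon)$, average over $x$, and apply Jensen's inequality with $\mathrm{reg}(f;\ell_w)=\mathbb E\|f-f^*\|_2^2$. $\square$

We next record some properties of $\varphi_d$. For complex $t$, write $\eta(t)\doteq|\operatorname{Im}\sqrt t|$. Since $|t|-\operatorname{Re}t=2\eta(t)^2$,

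$$|1-jt|^2=(1-j|t|)^2+4j\,\eta(t)^2.\tag{3}$$

**Lemma 7.** *Let $d\le m\le S$.*

*(a) Some integer $s_d\in[d,m^2]$ has $\varphi_d(1/s_d)\ge1/m$.*

*(b) $\max_{s\in[S]}\varphi_d(1/s)\ge e^{-m^2/S}/m$.*

*(c) If $m|t|<1$, then $|\varphi_d(t)|\le\exp\big(m^2\eta(t)^2/(1-m|t|)^2\big)$.*

*Proof.* The sequence $\mathrm{St}(m,\cdot)$ is log-concave [Lieb, 1968]. Hence $\rho_j\doteq\mathrm{St}(m,j)/\mathrm{St}(m,j+1)$ is nondecreasing, with $\rho_{m-1}=\binom m2$. Further,

$$\varphi_{j+1}(1/s)=\varphi_j(1/s)\cdot(s-j)/\rho_j.$$

Take $s_d=d+\lfloor\rho_d\rfloor$ for $d<m$, and $s_m=m^2$. At $s=s_d$, the last factor is at least one for $j<d$, and at most one for $j\ge d$. So $d$ is a mode of a distribution on $[m]$, proving (a).

Part (b) follows if $s_d\le S$. Otherwise, the same identity gives

$$\varphi_d(1/S)\ge\varphi_m(1/S)=\prod_{j<m}(1-j/S)\ge\exp\Big(S\int_0^{m/S}\log(1-v)\,dv\Big)\ge e^{-m^2/S}.$$

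For (c), the numbers $\varphi_j(|t|)$ are nonnegative, and sum to one because $\sum_j\varphi_j\equiv1$. By (3), $|1-jt|\le(1-j|t|)\exp\big(2j\eta(t)^2/(1-m|t|)^2\big)$. Multiply over $j<d$. $\square$

The following construction underlies all our lower bounds.

**Lemma 8.** *Let $m\le S$, and let $\sigma\colon[S]\to\mathbb R$ have $\sum_s\sigma(s)=1$. Put*

$$\Delta\doteq\max_{d\in[m]}\Big|\sum_s\sigma(s)\,s^{-1}\varphi_d(1/s)\Big|.$$

*Let $K\ge2$ be an integer with $kK+S\le L/2$. No learner with $n$ examples guarantees a fraction above*

$$\frac{\|\sigma\|_1-1}{\|\sigma\|_1+1}+\frac2K+\frac{2kKS}L+L^4e^{m^2/S}\Delta\sqrt n.\tag{4}$$

*If $\Delta=0$, the same holds for methods given the exact law of the picks.*

*Proof.* Let $\mu,\nu$ be the positive and negative parts of $\sigma$. Their masses are $(\|\sigma\|_1\pm1)/2$. Split the labels into $K$ blocks $A_1,\dots,A_K$ of $k$ *candidates* each, and a *pool* of at least $L/2$ others.

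For $b\in[K]$, define $\mathbb P_b$ as follows. Draw a candidate $i$ and a size $s\in[S]$ with probability

$$\pi_b(i,s)=\frac1Z\cdot\begin{cases}\mu(s)+1/(KS)&\text{if }i\in A_b,\\ \nu(s)+1/(KS)&\text{otherwise.}\end{cases}$$

The relevant labels are $i$ and a uniform $(s-1)$-subset of the pool. Let $M=\|\mu\|_1+1/K\ge1$. The normaliser $Z$ does not depend on $b$, and $1\le Z\le kKM$.

**The picks barely depend on $b$.** Let $I$ be the candidate among the picks, or $0$ if there is none. The probability of a pick sequence depends only on $(I,D)$, so this pair is sufficient. The law of $s$ is the same for all $b$, and hence so is $\mathbb P_b(I=0,D=d)$. For a candidate $i$, Lemma 7(b) gives

$$\mathbb P_b(I=i,D=d)=\sum_s\pi_b(i,s)\,\frac ds\,\varphi_d(1/s)\ge\frac{e^{-m^2/S}}{ZKS^2m}.$$

This probability differs between $\mathbb P_b$ and $\mathbb P_1$ for at most $2k$ candidates, and then by at most $m\Delta/Z$. The $\chi^2$-divergence between the two laws of the picks is thus at most

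$$2kKm^4S^2e^{m^2/S}\Delta^2\le L^7e^{m^2/S}\Delta^2.$$

By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, the total variation distance for $n$ examples is at most the last term of (4). Call this term $V$.

**The learner misses $A_b$.** Let $T$ be the learner's top $k$ labels. Some $b$ has $\mathbb E_1|T\cap A_b|/k\le1/K$, and so $\mathbb E_b|T\cap A_b|/k\le1/K+V$. Under $\mathbb P_b$, labels in $A_b$ have marginal $M/Z\le\mathrm{Prec}^*$. Other candidates have marginal $(\|\nu\|_1+1/K)/Z$, and pool labels have marginal at most $2S/L$. The fraction attained is therefore at most

$$\frac1K+V+\frac{\|\nu\|_1+1/K}M+\frac{2SZ}{LM},$$

which is at most (4). If $\Delta=0$, the laws of the picks coincide, giving the last claim. $\square$

*Proof of Proposition 3.* Write $\varepsilon=\varepsilon(m,S)$. The choice $Q(t)=1-t$ shows $\varepsilon<1$, and Lemmas 1 and 2 give $\alpha\ge(1-\varepsilon)/(1+\varepsilon)$. Counting zeros, $\varepsilon=0$ exactly when $m\ge S$.

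Suppose $m<S$. The map $Q\mapsto(Q(1/s))_{s\in[S]}$ embeds the polynomials of degree at most $m$ in $\ell_\infty([S])$. On this subspace, $Q\mapsto Q(0)$ has norm $1/\varepsilon$. By Hahn–Banach, some $\sigma$ with $\|\sigma\|_1=1/\varepsilon$ satisfies $Q(0)=\sum_s\sigma(s)Q(1/s)$ for all such $Q$. Taking $Q=1$ and $Q=t\varphi_d$ gives $\sum\sigma=1$ and $\Delta=0$. Apply Lemma 8, letting $L\to\infty$ and then $K\to\infty$. $\square$

*Proof of the claim about distinct labels in §5.2.* The indicator that label $i$ is observed has conditional mean $y_i\min(1,m/|y|)\in[(m/S)y_i,\,y_i]$. Ranking by its mean given $x$ thus guarantees $m/S$.

For the converse, use the construction of Lemma 8 without the terms $1/(KS)$. Let $\mu$ have mass $1$ at $S$, and let $\nu$ have mass $m/S$ at $m$. Every example reveals exactly $m$ labels, each candidate is revealed with probability $m/(SZ)$, and the revealed pool labels are uniform. So the observed law does not depend on $b$. The last step of that proof gives the bound $m/S$ as $L\to\infty$ and then $K\to\infty$. $\square$

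### A.2 An extrapolation formula on reciprocal integers

We construct one family of weights $\sigma$ that serves for both theorems.

**Lemma 9.** *Let $\tau=c\sqrt S$. Suppose $H$ and the integer $J$ satisfy*

$$c\le H=o(J),\qquad J^3=o(\tau^2),\qquad c\log(J/c)=o(H).$$

*Then there is $\sigma\colon[S]\to\mathbb R$ with $\sum\sigma=1$ and $\|\sigma\|_1\le\cosh((1+o(1))c)$ such that every polynomial $R$ satisfies*

$$\Big|R(0)-\sum_s\sigma(s)R(1/s)\Big|\le e^{-(\pi-o(1))H}\max_{\zeta\in\mathcal R}|R(\zeta^2)|.\tag{5}$$

*Here $\mathcal R\doteq\{\zeta:|\operatorname{Re}\zeta|\le2\pi J/\tau,\ |\operatorname{Im}\zeta|\le\pi H/\tau\}$, and the $o(1)$ does not depend on $R$.*

*Proof.* The hypotheses imply $c=o(J)$, $J=o(S)$ and $H\to\infty$. Put $\gamma=\sqrt{c/S}\to0$ and $j_0=\lfloor\gamma c\rfloor$. Define

$$A_j=c^2+\pi^2j^2,\qquad a_j=\tau^2/A_j,\qquad s_j=\lfloor a_j\rfloor.$$

Our nodes are the $s_j$ with $j_0\le j\le J$. They lie in $[S]$, since $a_0=S$ and $a_J\to\infty$.

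**Rounding.** For distinct $i,j$ in this range, $A_i\le A_j+\pi^2|i^2-j^2|$ gives

$$e_{ij}\doteq\frac1{|a_i-a_j|}=\frac{A_iA_j}{\pi^2\tau^2|i^2-j^2|}\le\frac{A_j}{\tau^2}+\frac{A_j^2}{\pi^2\tau^2|i^2-j^2|}.$$

Using $|i^2-j^2|\ge(j+1)/2$ and $j+1>\gamma c$, we find $e_{ij}=O(\gamma+J^3/\tau^2)=o(1)$. In particular, the nodes are distinct. Using instead $|i^2-j^2|\ge(i-j)^2$, we find, uniformly in $j$,

$$\sum_{i\ne j}e_{ij}=O\Big(\frac{JA_j+A_j^2}{\tau^2}\Big)=O\Big(\frac{J+c^2}S+\frac{j^2J^2}{\tau^2}\Big)=o\Big(c+\frac{j^2}J\Big).\tag{6}$$

**The weights.** Let $\sigma(s_j)=\prod_{i\ne j}s_j/(s_j-s_i)$, with the product over the nodes, and let $\sigma=0$ elsewhere. These are the Lagrange coefficients for extrapolating from the points $1/s_j$ to $0$, so $\sum\sigma=1$.

We compare them with $\lambda_j\doteq\prod_{i\ge0,\,i\ne j}A_i/|A_i-A_j|$. Euler's product gives

$$\prod_{i\ge0}\Big(1-\frac A{A_i}\Big)=-\frac{v\sin v}{c\sinh c},\qquad v^2=A-c^2.$$

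Differentiating at $A=A_j$ yields $\lambda_0=(\sinh c)/c$, and $\lambda_j=2c(\sinh c)/A_j$ for $j\ge1$. By the partial fraction expansion of $\coth$, we have $\sum_{j\ge0}\lambda_j=\cosh c$.

Since $s_j\le a_j$ and $|s_j-s_i|\ge|a_j-a_i|-1$,

$$|\sigma(s_j)|\le\lambda_j\cdot\prod_{0\le i<j_0}\frac{A_j-A_i}{A_i}\cdot\prod_{i>J}\Big(1-\frac{A_j}{A_i}\Big)\cdot\prod_{j_0\le i\le J,\ i\ne j}\frac1{1-e_{ij}}.$$

The first product is at most $(\pi^2j^2/c^2)^{j_0}$, read as $1$ if $j_0=0$. The second is at most $e^{-j^2/(J+1)}$, because $A_j/A_i\ge j^2/i^2$. With (6), this gives

$$|\sigma(s_j)|\le\lambda_j\,e^{o(c)}\cdot(\pi^2j^2/c^2)^{j_0}\,e^{-j^2/(2J+2)}.$$

Maximising over $j^2$, the product of the last two factors is at most $\big(O(Jj_0/c^2)\big)^{j_0}\le(S/c)^{j_0}\le\gamma^{-2\gamma c}=e^{o(c)}$. Hence $\|\sigma\|_1\le e^{o(c)}\cosh c$.

**The remainder.** Let $W(t)=\prod_j(1-s_jt)$. Put $t=(\pi\xi/\tau)^2$, where $\xi$ follows the polygonal path through $2J$, $2J+\mathrm iH$, $-2J+\mathrm iH$ and $-2J$.

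The point $1/s_j$ corresponds to $\xi_j=\tau/(\pi\sqrt{s_j})$. Rounding changes this by $O(\tau a_j^{-3/2})=O(J^3/\tau^2)$. So $\xi_j=j+O(c)$, and $\xi_j\in[c/\pi,3J/2]$. The path of $t$ is thus a closed curve winding once around $0$ and every $1/s_j$. By the residue theorem,

$$R(0)-\sum_s\sigma(s)R(1/s)=\frac1{2\pi\mathrm i}\oint\frac{R(t)}{W(t)}\,\frac{dt}t.\tag{7}$$

Fix $\xi$ on the path, and let $G(v)=\log|1-\xi^2/v^2|$, so that $\log|W|=\sum_jG(\xi_j)$. On $[c/\pi,3J/2]$, each of $|\xi-v|$, $|\xi+v|$ and $v$ lies in $[c/\pi,4J]$ and has at most two monotone pieces. So $G$ has supremum norm and total variation $O(\log(J/c))$ there. The counting measure of the $\xi_j$ and Lebesgue measure on $[c/\pi,J]$ have distribution functions within $O(c)$ of each other. Also, $\int_0^{c/\pi}|G|=O(c\log(J/c))$. Integrating by parts,

$$\log|W|=\int_0^JG(v)\,dv+O(c\log(J/c))=\int_0^JG(v)\,dv+o(H).$$

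On the vertical sides, $|\xi^2-v^2|\ge J^2$ for $v\in[0,J]$, so the integral is at least $2J\ge\pi H$.

On the horizontal side, the integral equals $\int_{-J}^J\log(|\xi-v|/|v|)\,dv$. Its derivative in $\operatorname{Re}\xi$ is $\log(|\xi+J|/|\xi-J|)$, so it is smallest at $\xi=\mathrm iH$. There it equals

$$\int_0^J\log(1+H^2/v^2)\,dv\ge\pi H-H^2/J.$$

Thus $|W|\ge e^{(\pi-o(1))H}$ on the whole curve. Finally, $\oint|dt/t|=O(J/c)=e^{o(H)}$, and (7) gives (5). $\square$

### A.3 The number of picks

We use the Tricomi–Carlitz polynomials with parameter one, defined by

$$q_0=1,\qquad q_1=\zeta,\qquad q_{n+1}=\zeta q_n-\frac{q_{n-1}}{n+1}.$$

Carlitz [1958] showed that they are orthogonal for the probability measure $\beta$ with mass $s^{s-1}e^{-s}/(2\cdot s!)$ at each of $\pm s^{-1/2}$, for $s\ge1$. By Stirling's formula, this mass is at least $s^{-3/2}/(2e)$. The orthonormal polynomials $p_n=\sqrt{(n+1)!}\,q_n$ satisfy

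$$\zeta p_n=b_{n+1}p_{n+1}+b_np_{n-1},\qquad b_n=(n+1)^{-1/2},\qquad p_{-1}=0.$$

They are complete in $L^2(\beta)$, since $\beta$ has compact support. Their asymptotics were studied by Goh and Wimp [1994] and Lee and Wong [2010]. We prove the two estimates we need directly.

**Lemma 10.** *If $P$ has degree at most $N\ge1$, and $|\zeta|\sqrt N\le\frac12$, then*

$$|P(\zeta)|\le12N^2\,\|P\|_{L^2(\beta)}\exp\Big(\tfrac13N^{3/2}|\operatorname{Im}\zeta|+N^2|\zeta|^2\Big).$$

*Proof.* By the recurrence, $g(v)=\sum_nq_n(\zeta)v^n$ solves $(1-\zeta v)g'=(\zeta-v)g$. So, for $|\zeta v|<1$,

$$g(v)=\frac1{1-\zeta v}\exp\Big(-\sum_{j\ge2}\frac{\zeta^{j-2}v^j}j\Big).$$

For $1\le n\le N$, take $v=\mathrm i\sqrt n\,e^{\mathrm i\theta}$. The real part of the exponent has three contributions:

- the term $j=2$ gives $n/2-n\sin^2\theta$;
- the term $j=3$ gives at most $\frac13n^{3/2}|\operatorname{Im}\zeta|+n^{3/2}|\zeta||\sin\theta|$;
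- the remaining terms give at most $n^2|\zeta|^2/2$.

The two expressions involving $\theta$ sum to at most $n^2|\zeta|^2/4$. Cauchy's estimate therefore gives

$$|q_n(\zeta)|\le2(e/n)^{n/2}\exp\big(\tfrac13n^{3/2}|\operatorname{Im}\zeta|+n^2|\zeta|^2\big).$$

Since $n!\le e\sqrt n\,(n/e)^n$, the same bound holds for $p_n$ with prefactor $4(n+1)$. Expand $P$ in $p_0,\dots,p_N$ and apply Cauchy–Schwarz. $\square$

**Lemma 11.** *For real $u$ with $|u|\le(1-\delta)N^{3/2}/3$, the function $e^{\mathrm iu\zeta}$ is within $\exp(-(\delta/6)^{3/2}N)$ in $L^2(\beta)$ of its projection onto the polynomials of degree at most $N$.*

*Proof.* We use exponential weights, in the manner of Combes and Thomas [1973]. Let $\psi_n(u)=\int e^{\mathrm iu\zeta}p_n\,d\beta$. Then $\psi_n(0)=[\![n=0]\!]$, $\sum_n|\psi_n|^2=1$, and $\psi_n'=\mathrm i(b_{n+1}\psi_{n+1}+b_n\psi_{n-1})$.

Let $\lambda=\sqrt{\delta/(6N)}$, and define

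$$\log\omega_n=\sum_{j=1}^{\min(n,N)}\operatorname{arsinh}\frac\lambda{2b_j},\qquad E(u)=\sum_n\omega_n^2|\psi_n(u)|^2.$$

For $1\le n\le N$, we have $b_n(\omega_n^2-\omega_{n-1}^2)=\lambda\omega_n\omega_{n-1}$. As $\omega_n$ is constant from $N$ onwards, $E-\omega_N^2$ can be written as a finite sum. Differentiating it gives

$$|E'|=\Big|2\sum_{n=1}^Nb_n(\omega_n^2-\omega_{n-1}^2)\operatorname{Im}(\overline{\psi_{n-1}}\psi_n)\Big|\le2\lambda E.$$

Thus $E(u)\le e^{2\lambda|u|}$, and $\big(\sum_{n>N}|\psi_n|^2\big)^{1/2}\le e^{\lambda|u|}/\omega_N$. From $\operatorname{arsinh}v\ge v-v^3/6$, we get $\log\omega_N\ge\lambda N^{3/2}/3-\lambda^3N^{5/2}$. Substituting $\lambda$ gives the claim. $\square$

Both of our constructions start from the entire function

$$F_c(v)\doteq\cos\sqrt{v^2-c^2}=\sum_{j\ge0}\frac{(c^2-v^2)^j}{(2j)!}.$$

For real $v$, we have $|F_c(v)|\le F_c(0)=\cosh c$, and $|F_c(v)|\le1$ when $|v|\ge c$. For complex $v$, the inequality $(\operatorname{Im}\sqrt{v^2-c^2})^2\le(\operatorname{Im}v)^2+c^2$ gives

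$$|F_c(v)|\le e^{c+|\operatorname{Im}v|}.\tag{8}$$

*Proof of Theorem 4.* Let $N=2m$ and $c_*=N^{3/2}/(3\sqrt S)=\sqrt{8m^3/(9S)}$. By hypothesis, $c_*$ is bounded away from zero, $c_*=o(m)$, and $S=O(m^3)$. By Proposition 3 and (2), we must show that $\varepsilon(m,S)=\operatorname{sech}((1+o(1))c_*)$. We prove the two bounds in turn.

**Upper bound on $\varepsilon$.** Let $c=(1-\delta)c_*$ and $\tau=c\sqrt S$. By (8), $F_c(v)-\cos v$ has exponential type at most one. On the real line, its modulus is at most $2e^c$, and at most $c^2/|v|$ when $|v|\ge c$. Its $L^2$ norm is therefore $e^{O(c)}$. By the Paley–Wiener theorem, $F_c(v)=\int_{-1}^1e^{\mathrm iuv}\,d\kappa(u)$ for a measure $\kappa$ of total variation $e^{O(c)}$.

Let $P$ be the projection in $L^2(\beta)$ of $F_c(\tau\zeta)$ onto degree at most $N$. It is real and even. By Lemma 11, the projection error has norm at most $e^{O(c)-\Omega(m)}=e^{-\Omega(m)}$. The lower bound on the masses of $\beta$ then gives

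$$P(s^{-1/2})=F_c(\tau s^{-1/2})+o(1),\qquad\text{uniformly over }s\le N^8.$$

In particular, $|P(s^{-1/2})|\le1+o(1)$ for $s\le S$, and $P(N^{-4})=(1+o(1))\cosh c$.

Since $\|P\|_{L^2(\beta)}\le\cosh c$, Lemma 10 bounds $P$ by $O(N^2\cosh c)$ on the disc $|\zeta|\le N^{-3/2}$. By the Schwarz lemma, $|P(0)-P(N^{-4})|=O(N^{-1/2}\cosh c)$. The polynomial defined by $Q(\zeta^2)=P(\zeta)/P(0)$ is thus feasible in (1), and shows that $\varepsilon\le(1+o(1))\operatorname{sech}c$.

**Lower bound on $\varepsilon$.** Let $Q$ be optimal in (1). The functions $t,\dots,t^m$ form a Haar system on the points $1/s$, so $Q$ equioscillates at $m+1$ of them. All its $m$ zeros therefore lie in $(1/S,1)$, and $0<Q\le1$ on $[0,1/S]$. Hence $|Q(1/s)|\le1$ for *every* $s\ge1$, and $\|Q(\zeta^2)\|_{L^2(\beta)}\le1$.

Now let $c=(1+\delta)c_*$ and $\tau=c\sqrt S$. Define $\theta\to0$ by $\theta^4m=\max(c,\log m)$. Take $H=\theta^3m$ and $J=\lceil\theta^2m\rceil$. Then $J^3/\tau^2=O(\theta^6)$ and $c\log(J/c)=O(\theta H\log(1/\theta))$, so Lemma 9 applies.

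On $\mathcal R$, we have $|\zeta|\sqrt N=O(\theta^2)$ and $N^2|\zeta|^2=O(\theta H)$. Lemma 10 gives $|Q(\zeta^2)|\le\exp(\pi H/(1+\delta)+o(H))$ there. So the right-hand side of (5) tends to zero, and

$$1=Q(0)\le\varepsilon\cdot\cosh((1+o(1))c)+o(1).$$

As $\delta$ was arbitrary, the first claim follows. For the second, $\alpha$ is nondecreasing in $m$, and the limiting function of $m^3/S$ increases continuously from $0$ to $1$. The convergence is therefore uniform. $\square$

### A.4 The number of examples

For finite samples we need weights that are small as well as accurate. We place zeros at the first few nodes and use a Chebyshev-like factor on the rest, a device familiar from Kahn et al. [1996]. The main work is to bound the weights.

**Lemma 12.** *Suppose $m\le S$, and $\tau=c\sqrt S$ satisfies $\tau^2=o(m^3)$. Then some $w$ has*

$$\max_{s\in[S]}|1-h_w(1/s)|\le(1+o(1))\operatorname{sech}c,\qquad\|w\|_\infty\le24\,m^4\exp\Big((1+o(1))\frac{\tau^2}{4m^2}\Big).$$

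*Proof.* Let $l=\lceil m(\tau^2/m^3)^{1/8}\rceil$. Then $l\to\infty$, $l=o(m)$, and $m\tau^2/l^4\to0$. Define

$$\Pi_d(t)=\prod_{j=1}^d(1-jt),\qquad T(t)=\sum_{j=0}^l\frac{(c^2-\tau^2t)^j}{(2j)!},\qquad Q(t)=\Pi_l(t)\,\frac{T(t)}{T(0)}.$$

Since $\deg Q\le2l\le m$ and $Q(0)=1$, Lemma 1 gives $w$ with $h_w=1-Q$.

**Accuracy.** For $|t|\le1/l$, we have $|c^2-\tau^2t|\le2\tau^2/l$. Using $(2j)!\ge(2j/e)^{2j}$,

$$|T(t)-F_c(\tau\sqrt t)|\le\sum_{j>l}\Big(\frac{e^2\tau^2}{2l^3}\Big)^j=o(1).$$

Now $Q(1/s)=0$ for $s\le l$, and $0\le\Pi_l(1/s)\le1$ for $s>l$. This proves the first claim. With (8), it also gives $|T(t)/T(0)|\le3e^{\tau\eta(t)}$ for $|t|\le1/l$.

**A formula for the weights.** Fix $d$, and let $r=m-d$. Consider the coefficient of $t^{r+1}$ in $t\varphi_j(t)/\Pi_d(t)$.

- If $j<d$, it is zero, since the function vanishes to higher order.
- If $j>d$, it is zero, since the function is a polynomial of degree $r$.
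- If $j=d$, it is $\mathrm{St}(m,d)$.

Hence

$$w(d)\cdot\mathrm{St}(m,d)=[t^{r+1}]\,\frac1{\Pi_d(t)}-[t^{r+1}]\,\frac{Q(t)}{\Pi_d(t)}.\tag{9}$$

We apply Cauchy's estimate on the circle of radius $t_d=(1-1/m)/s_d<1/d$, with $s_d$ from Lemma 7(a). We have $\varphi_d(t_d)\ge(1-1/m)^r\varphi_d(1/s_d)\ge1/(em)$. Therefore

$$\mathrm{St}(m,d)\,t_d^{r+1}\,\Pi_d(t_d)=t_d(1-dt_d)\,\varphi_d(t_d)\ge\frac1{6m^4}.$$

On the circle, $|\Pi_d(t)|\ge\Pi_d(t_d)$. So the first term of (9) contributes at most $6m^4$ to $|w(d)|$.

**The second term.** If $d\le l$, this term vanishes, because $Q/\Pi_d$ is a polynomial of degree at most $r$. If $d>l$, then $t_d<1/l$. For $|t|=t_d$ and $\eta=\eta(t)\le\sqrt{t_d}$, identity (3) gives

$$|Q(t)|\,\frac{\Pi_d(t_d)}{|\Pi_d(t)|}\le3\,e^{\tau\eta}\cdot e^{-l^2t_d/2}\cdot\prod_{l<j\le d}(1+4j\eta^2)^{-1/2}.\tag{10}$$

The contribution to $|w(d)|$ is at most $6m^4$ times the maximum of (10).

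If $t_d\ge4\tau^2/l^4$, then $\tau\eta\le l^2t_d/2$, and (10) is at most $3$.

Otherwise, $mt_d=o(1)$ uniformly in $d$. Since $\mathrm{St}(m,d)\le\binom md d^r$,

$$\frac1{em}\le\varphi_d(t_d)\le2^m(mt_d)^r.$$

This forces $r=o(m)$, and so $d=(1-o(1))m$. As $l=o(m)$ and $m\eta^2=o(1)$, the product in (10) is $\exp(-(1-o(1))m^2\eta^2)$. Maximising over $\eta$ bounds (10) by $3\exp((1+o(1))\tau^2/(4m^2))$. $\square$

*Proof of Theorem 5.* Let $c_a=2\operatorname{artanh}\sqrt a$, so that $B=c_a^2S/(2m^2)$. The hypothesis on $L$ gives $1-a\ge1/L$ for large $S$, and hence $c_a=O(\log L)$. Since $c_a$ is bounded away from zero, (2) gives a constant $\gamma>0$, depending on $\delta$, with

$$\tanh^2\frac{(1+\delta/2)c_a}2\ge a+\gamma(1-a),\qquad\tanh^2\frac{(1-\delta/2)c_a}2\le a-\gamma(1-a).\tag{11}$$

**Upper bound.** Apply Lemma 12 with $c=(1+\delta)c_a$. This is allowed because $\tau^2=O(m^2B)=o(m^3)$. The empirical minimiser $\hat f$ of $\ell_w$ is the average of $n$ independent targets $\hat y$, each with $\|\hat y\|_2\le\|w\|_\infty$. So $\mathbb E[\mathrm{reg}(\hat f;\ell_w)]\le\|w\|_\infty^2/n$. By Lemma 2 and (11), for large $S$,

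$$\mathbb E[\mathrm{Prec@}k(\hat f)]\ge\big(a+\gamma(1-a)\big)\mathrm{Prec}^*-\sqrt{2/n}\,\|w\|_\infty.$$

Since $(1-a)\mathrm{Prec}^*\ge L^{-2}$, it suffices to take $n\ge2\gamma^{-2}L^4\|w\|_\infty^2$. For large $S$, this gives

$$\log n^*(a)\le(1+o(1))(1+\delta)^2B+13\log L.$$

As $\delta$ was arbitrary, (a) follows.

**Lower bound.** Suppose $\log L=o(B)$. Take

$$c=(1-\delta)c_a,\qquad\tau=c\sqrt S,\qquad H=\frac{\tau^2}{2\pi m^2}=\frac{(1-\delta)^2B}\pi.$$

Then $c=o(H)$ and $H=o(m)$. Let $J=\lceil H/\theta\rceil$, where $\theta\to0$ slowly enough that

$$\frac{J^3}{\tau^2}=O\Big(\frac{H^2}{m^2\theta^3}\Big)\to0,\qquad\frac{mJ^2}{\tau^2}=O\Big(\frac H{m\theta^2}\Big)\to0,\qquad c\log(J/c)=o(H).$$

Let $\sigma$ be given by Lemma 9. On $\mathcal R$, we have $m|\zeta|^2=o(1)$, so Lemma 7(c) gives

$$|\varphi_d(\zeta^2)|\le\exp\big((1+o(1))\pi^2m^2H^2/\tau^2\big)=\exp\big((1+o(1))\pi H/2\big).$$

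Apply (5) to $R(t)=t\varphi_d(t)$, which vanishes at $0$. The quantity $\Delta$ of Lemma 8 then satisfies

$$\Delta\le\exp\big(-\pi H/2+o(H)\big)=\exp\big(-(1-\delta)^2B/2+o(B)\big).$$

Now use Lemma 8 with $K=\lceil\sqrt{L/S}\rceil$ and any $n\le\exp((1-\delta)^3B)$. We bound the terms of (4) in turn.

- By (2) and (11), the first term is at most $a-\gamma(1-a)$.
- The next two terms are $O(\sqrt{S/L})=o(1-a)$.
- Since $m^2/S=c_a^2/(2B)=o(B)$ and $\log L=o(B)$, the last term is $e^{-\Omega(B)}=o(1-a)$.

So (4) is less than $a$ for large $S$, and $\log n^*(a)\ge(1-\delta)^3B$. Letting $\delta\to0$ and combining with (a) proves (b). $\square$

*Proof of Corollary 6.* Picks can be discarded, so $n^*(a)$ is nonincreasing in $m$.

If $m=\Omega(\sqrt{S/\log S})$, reduce $m$ to that order. Then $B=O(\log S)=o(m)$, and Theorem 5(a) gives $n^*(a)\le S^{O(1)}$.

Otherwise, $m=o(\sqrt{S/\log S})$ along a subsequence. There, replace $m$ by $\max(m,\lceil S^{2/5}\rceil)$. Then $\log L=o(B)$ and $B=o(m)$, so Theorem 5(b) shows that $n^*(a)$ is superpolynomial. $\square$
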